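# Residual Variance Estimation with a Smooth Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $M$ observations in dimension $n$, Liitiäinen, Verleysen, Corona and Lendasse bounded the bias of the modified 1-NN estimator of residual variance by $O(M^{-\min\{2/n,1\}})$, allowing heteroscedastic noise and general covariate distributions. The known optimal rates beyond this bound rely on a smoother regression function, a smooth covariate density or a constant noise variance.

We show that smoothness of the variance function is enough to improve the rate, and we find the minimax exponent for every dimension and every Hölder smoothness of the regression and variance functions. The covariate distribution is unrestricted. For a Lipschitz regression function, $n>4$ and a variance function of smoothness $2\le\beta\le n/2$, the exponent is $4\beta/(n(\beta+2))$. When $\beta>n/2$, the best rates known for homoscedastic noise and bounded densities hold without either assumption.

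Key words: residual variance, heteroscedastic noise, nonparametric estimator, minimax rate, nearest neighbor

## 1 Introduction

The residual variance is the mean squared error of the best predictor of an output from its inputs. Liitiäinen, Verleysen, Corona and Lendasse [9] studied its estimation under heteroscedastic noise. Their Theorem 8, read as the upper bound that its proof gives, says that the modified 1-NN estimator of [7] has bias $O(M^{-\min\{2/n,1\}})$ for a Lipschitz regression function. For $n>4$ this bound exceeds the sampling error $M^{-1/2}$.

Nearest neighbor estimators were analyzed further in [4,8]. For a regression function of smoothness $s<n/4$ and a density bounded above and below, double cross-fitting gives the rate $M^{-2s/n}$ up to logarithms [11,12]. Higher order influence functions improve on this when the density is smooth [13].

More is known for homoscedastic noise. For $s\le1$, unusually close pairs of covariates give the rate $M^{-4s/(n+4s)}$ [13,15]. For $s>1$, Aronow and Lopatto [1] and Dobriban, Mukherjee, Robins and Wang [5] recently obtained $M^{-2(s+1)/(n+4)}$ for densities bounded above and below, and [1] shows that this exponent is optimal. In one dimension, close pairs have also been used to estimate a smooth variance function [15].

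We have two aims. The first is to improve the heteroscedastic rate without restricting the covariate distribution. We gain a power of $M$ as soon as the variance function is more than twice as smooth as the regression function. When its smoothness exceeds $n/2$, we reach the rates of [1,5,13,15], although the noise is heteroscedastic and the covariates need not have a density. The second aim is to prove that all the resulting exponents are optimal. To our knowledge, the exponents between the two previously studied extremes are new.

Section 2 states the problem and the result. Section 3 contains two auxiliary results, which are used in Section 4 to analyze the estimator. The lower bound is proved in Section 5.

## 2 Residual Variance Estimation

### 2.1 Statement of the Problem

Let $(X_i,Y_i)_{i=1}^M$ be independent, with $X_i\in[0,1]^n$ having the law $P_i$. Fix $L\ge1$ and assume that

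$$Y_i=m(X_i)+r_i,\qquad E[r_i|X_i]=0,\qquad E[r_i^2|X_i]=\sigma(X_i),\qquad E[r_i^4|X_i]\le L.$$

As in [9], $\sigma$ denotes the variance function. With $P=M^{-1}\sum_iP_i$, the residual variance is

$$V=\frac1M\sum_{i=1}^ME[r_i^2]=\int\sigma\,dP.$$

For $s>0$, let $\mathcal H_s$ consist of the functions on $[0,1]^n$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. Let $\mathcal H_0$ consist of the Borel functions bounded by $L$. We assume

$$m\in\mathcal H_s,\qquad\sigma\in\mathcal H_\beta,\qquad s>0,\quad\beta\ge0.$$

The setting of [9, Theorem 8] is covered by $s=1$, $\beta=0$.

On a regular grid, the rate $M^{-2s/n}$ cannot be improved even for constant $\sigma$ [3]. Faster rates therefore require some overlap between the laws $P_i$. We use the condition

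$$P_i\ge\alpha P\quad\text{for all }i\tag{1}$$

with a fixed $\alpha>0$. It holds with $\alpha=1$ for every i.i.d. sample.

Positive constants $c,C$ may change from line to line and depend on $n,s,\beta,L,\alpha$. We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_2=E[Z^2]^{1/2}$ for a random variable, and $|\nu|$ for the total variation norm of a measure.

### 2.2 Between Homoscedastic and Heteroscedastic Noise

An informal calculation for $s\le1$ indicates what to expect. About $N=M^2h^n$ pairs of covariates lie within a distance $h\ll M^{-1/n}$. For each of them, $(Y_i-Y_j)^2/2$ measures the local variance with bias $h^{2s}$. These measurements are too noisy to recover $\sigma$ at their own spacing. Nevertheless, they can be weighted so as to integrate every function in $\mathcal H_\beta$ with an error of about $N^{-\beta/n}+N^{-1/2}$. It remains to balance this error against $h^{2s}$.

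Set $s_*=\min\{s,1\}$, $\beta_*=\min\{\beta,n/2\}$ and

$$\gamma=\begin{cases}\min\{2s/n,\,1/2\},&\beta_*\le2s,\\[4pt]\dfrac{2(s+s_*)\beta_*}{n(2s_*+\beta_*)},&\beta_*>2s.\end{cases}$$

**Theorem 1** *There is an estimator $\hat V_M$, whose definition involves only $n,s,\beta,L$, with the properties (i) and (ii) for $M\ge2$.*

*(i) For arbitrary laws $P_i$, $\ \|\hat V_M-V\|_2\le CM^{-\min\{2s/n,1/2\}}$.*

*(ii) Under (1), $\ \|\hat V_M-V\|_2\le CM^{-\gamma}$, with an additional factor $\log M$ if $\beta=n/2>2s$.*

*(iii) Conversely, let $\varepsilon>0$ and let $M$ be large enough. For every estimator $\tilde V$ there is an i.i.d. model satisfying the assumptions, with $|Y_i|\le1$ and a covariate density bounded by $2^{n+1}$, such that $E|\tilde V-V|\ge M^{-\gamma-\varepsilon}$.*

Table 1 displays the exponent for $n>4s$. For example, take a Lipschitz regression function in dimension 20. The exponent in [9] is $1/10$, whereas $\gamma=3/20$ for $\beta=6$ and $\gamma=1/6$ for $\beta\ge10$.

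| | $\beta\le2s$ | $2s<\beta<n/2$ | $\beta\ge n/2$ |
|---|---|---|---|
| $s\le1$ | $\dfrac{2s}n$ | $\dfrac{4s\beta}{n(\beta+2s)}$ | $\dfrac{4s}{n+4s}$ |
| $s>1$ | $\dfrac{2s}n$ | $\dfrac{2(s+1)\beta}{n(\beta+2)}$ | $\dfrac{2(s+1)}{n+4}$ |

Table 1. The minimax exponent $\gamma$ for $n>4s$.

## 3 On Close Pairs and Random Measures

For $s>1$, the difference of two nearby outputs should be corrected for the local polynomial trend, as in [1,5]. Without bounds on the density, this correction can be badly conditioned. We therefore call two points close only if their interpolation weights are close as well. The next theorem shows that this requirement costs only a constant factor.

Let $\phi(x)\in\mathbb R^D$ be the vector of monomials of degree less than $s$. For a list of points $B$, write $f(B)$ for the vector of values of $f$.

**Theorem 2** *Let $Q$ be a probability measure on a cube of side $\ell$ in $[0,1]^n$. Let $B_1,B_2$ be independent samples of size $D$ from $Q$, and let $0<\tau\le1$. From $B_1,B_2$ one can construct a set $G$, a partition of $G$ into at most $C_1\tau^{-n}$ Borel parts, and maps $a_1,a_2:G\to\mathbb R^D$ with $\|a_k\|\le\sqrt D$, such that $E[Q(G)]\ge(D+1)^{-2}$ and*

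$$\left|f(x)-f(x')-(a_k(x)-a_k(x'))^Tf(B_k)\right|\le C\ell^s\tau^{s_*}\tag{2}$$

*for $k=1,2$, all $f\in\mathcal H_s$ and all $x,x'$ in the same part. Here $C_1\ge1$ depends only on $n$ and $s$.*

**Proof** Let $\Phi_k$ be the matrix with columns $\phi(z)$, $z\in B_k$, and let $\Phi_k^+$ be its pseudoinverse. Put $a_k(x)=\Phi_k^+\phi(x)$. Let $G$ be the set of points of the cube at which

$$\Phi_ka_k(x)=\phi(x),\qquad\|a_k(x)\|\le\sqrt D\tag{3}$$

for both values of $k$.

Any $D+1$ vectors in $\mathbb R^D$ satisfy a nontrivial linear relation. Dividing by its largest coefficient expresses one of them through the others with coefficients in $[-1,1]$. The pseudoinverse gives the solution of least norm. Hence, by exchangeability, an independent $X\sim Q$ satisfies (3) for a given $k$ with probability at least $1/(D+1)$. Given $X$, the two events are independent and equally likely, so Jensen's inequality gives the bound on $E[Q(G)]$.

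We use the following bound [10, Theorem 6.2.1]: $J\ge n$ real polynomials of bounded degree in $n$ variables realize at most $CJ^n$ sign vectors in $\{-1,0,1\}^J$, whatever their coefficients. The coordinates of $x/\ell$, $a_1(x)$ and $a_2(x)$ are polynomials of bounded degree, and on $G$ each ranges over an interval of bounded length. Compare each coordinate with $O(1/\tau)$ levels at spacing $\tau$, and partition $G$ by the resulting signs. There are at most $C_1\tau^{-n}$ parts, and on a part every coordinate varies by at most $\tau$.

By (3), the left side of (2) vanishes for polynomials of degree less than $s$. We may thus replace $f$ by its Taylor remainder $R$ at the center of the cube. On the cube $|R|\le C\ell^s$, and $\|x-x'\|\le\sqrt n\,\ell\tau$ implies $|R(x)-R(x')|\le C\ell^s\tau^{s_*}$. Together with $\|a_k(x)-a_k(x')\|\le\sqrt D\,\tau$, this proves (2). □

The accuracy of a weighted set of points will be measured by

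$$\|\nu\|_{\mathcal H}=\sup_{g\in\mathcal H_\beta}\Big|\int g\,d\nu\Big|.$$

The following is a standard chaining bound in the form that we need.

**Theorem 3** *Let $\beta>0$ and $1\le w\le K$. Let $(\Lambda_c)$ be at most $K$ independent random positive measures on $[0,1]^n$ with $E|\Lambda_c|\le1$ and $E|\Lambda_c|^2\le Cw$. Then*

$$\Big\|\,\big\|\textstyle\sum_c(\Lambda_c-E\Lambda_c)\big\|_{\mathcal H}\Big\|_2\le CK(K/w)^{-\beta_*/n},$$

*with an additional factor $\log(eK)$ if $\beta=n/2$.*

**Proof** By symmetrization [16, Lemma 2.3.1], it suffices to treat $\sum_c\epsilon_c\Lambda_c$ with independent random signs. The class $\mathcal H_\beta$ has $2^{-j}$-nets in the supremum norm of logarithmic size at most $C2^{jn/\beta}$ [16, Theorem 2.7.1]. Write $g$ as a telescoping sum along the nets $0,\dots,J$ plus a remainder, and apply the sub-Gaussian maximal inequality at each level. Given the measures, the $L^2$ norm is at most

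$$C2^{-J}\sum_c|\Lambda_c|+C\Big(\sum_c|\Lambda_c|^2\Big)^{1/2}\sum_{j=0}^J2^{j(n/(2\beta)-1)}.$$

The assumptions give

$$\Big\|\sum_c|\Lambda_c|\Big\|_2\le CK,\qquad E\sum_c|\Lambda_c|^2\le CKw.\tag{4}$$

The choice $2^J\asymp(K/w)^{\beta/n}$ gives the claim. □

## 4 An Estimator of Residual Variance

### 4.1 Quadratic Estimators

All four estimators in [9] have the form $Y^TAY$, where the symmetric matrix $A$ depends on the covariates. We choose $A$ by minimizing a bound on the conditional error. Minimax quadratic forms go back to [2]. Analyzing optimized weights through a comparison with weights that depend on the unknown distribution is familiar from [6], and a related comparison is used in [5].

Identify $f$ with the vector $(f(X_i))_i$, and define

$$\mathcal B(A,\nu)^2=\sup_{f\in\mathcal H_s}(f^TAf)^2+\sup_{f\in\mathcal H_s}\|Af\|^2+\|A\|_F^2+\Big\|\sum_iA_{ii}\delta_{X_i}-\nu\Big\|_{\mathcal H}^2,$$

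where $\|\cdot\|_F$ is the Frobenius norm. Then $\mathcal B$ is a seminorm in the pair $(A,\nu)$. It does not change when a matrix indexed by a subsample is extended by zeros.

With $\hat P=M^{-1}\sum_i\delta_{X_i}$, the estimator is

$$\hat V_M=Y^T\hat AY,\qquad\hat A=\operatorname{argmin}_A\mathcal B(A,\hat P).$$

The minimizer exists and is unique, because $\mathcal B^2$ is strictly convex and coercive in $A$.

**Theorem 4** *We have $\|\hat V_M-V\|_2\le C\|\min_A\mathcal B(A,\hat P)\|_2+CM^{-1/2}$.*

**Proof** Expand $\hat V_M=m^T\hat Am+2m^T\hat Ar+r^T\hat Ar$ and condition on the covariates. The middle term has mean zero and variance at most $C\|\hat Am\|^2$. The last term has mean $\sum_i\hat A_{ii}\sigma(X_i)$ and variance

$$\sum_i\hat A_{ii}^2\operatorname{Var}[r_i^2|X_i]+2\sum_{i\ne j}\hat A_{ij}^2\sigma(X_i)\sigma(X_j)\le C\|\hat A\|_F^2.$$

The conditional mean square of $\hat V_M-\int\sigma\,d\hat P$ is therefore at most $C\mathcal B(\hat A,\hat P)^2$. Finally, $\|\int\sigma\,d\hat P-V\|_2\le LM^{-1/2}$. □

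It remains to exhibit good matrices. They serve only as competitors to $\hat A$, so they may depend on $P$ and on additional randomness.

### 4.2 Arbitrary Covariates

The modified 1-NN estimator multiplies two prediction errors that have only one output in common. The same device works with polynomial predictions.

**Theorem 5** *For every configuration of covariates, $\min_A\mathcal B(A,\hat P)\le CM^{-\min\{2s/n,1/2\}}$.*

**Proof** We remove indices in rounds. Suppose that $k\ge4D$ indices remain. Divide $[0,1]^n$ into at most $k/(4D)$ equal cubes of side at most $Ck^{-1/n}$. In each cube form as many disjoint groups of size $2D+1$ as possible. At most $k/2$ indices stay ungrouped.

In a group, select among the vectors $\phi(X_j)$ a basis of their span with maximal volume, and call its index set $I_1$. By Cramer's rule, every vector of the group has coefficients in $[-1,1]$ in this basis. Select $I_2$ in the same way from the rest of the group. Some index $i$ lies in neither set, and

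$$\phi(X_i)=\sum_{j\in I_1}a_j\phi(X_j)=\sum_{j\in I_2}a_j\phi(X_j),\qquad|a_j|\le1.$$

Associate with the group the quadratic form

$$\Big(Y_i-\sum_{j\in I_1}a_jY_j\Big)\Big(Y_i-\sum_{j\in I_2}a_jY_j\Big),$$

and remove the index $i$ only. The matrix of this form has a single nonzero diagonal entry, which equals one and is located at $i$. By Taylor's formula, each factor is $O(k^{-s/n})$ when $Y$ is replaced by $f\in\mathcal H_s$.

Let $A'$ be the sum of these matrices over the groups of the round, and let $\nu'$ be the counting measure of the removed points. The groups are disjoint, so

$$\mathcal B(A',\nu')\le C(k^{1-2s/n}+k^{1/2}).$$

A round removes at least $k/(4D+2)$ indices. Thus $k$ decreases geometrically until fewer than $4D$ indices remain. Summing over the rounds and dividing by $M$ proves the claim, since the remaining indices contribute $O(1/M)$. □

Theorems 4 and 5 prove Theorem 1(i), and also (ii) when $\beta_*\le2s$.

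### 4.3 Random Covariates

Assume now that $\beta_*>2s$. In this subsection we suppress the logarithmic factor of Theorem 3 at $\beta=n/2$. We first handle a fixed fraction of the covariate distribution and then repeat the construction on what is left.

We use the splitting property of Poisson processes: if $\sum_c\mu_c\le\mu$, then random marking of a process with intensity $\mu$ gives disjoint independent subprocesses with intensities $\mu_c$. Coinciding points are kept as separate observations.

**Theorem 6** *Consider a Poisson process on $[0,1]^n$ with an intensity measure $\mu$ of mass $K\ge2$. There are a deterministic measure $0\le\nu\le\mu$ with $|\nu|\ge cK$ and a random symmetric matrix $A$, indexed by the points, such that*

$$\|\mathcal B(A,\nu)\|_2\le CK^{1-\gamma}.$$

**Proof** Divide $[0,1]^n$ into at most $K/2$ equal cubes of side $\ell\le CK^{-1/n}$. For each cube $S$, take $\lfloor\mu(S)\rfloor$ copies of the normalized restriction of $\mu$ to $S$. We obtain between $K/2$ and $K$ probability measures $Q_c$ with $\sum_cQ_c\le\mu$. Set

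$$\tau^n=K^{-(\beta_*-2s)/(2s_*+\beta_*)},\qquad\kappa=\frac{\tau^n}{2C_1(D+1)^2}.$$

Notice that $1\le\tau^{-n}\le K$.

For each $c$, split off three processes with intensity $Q_c/3$. With a fixed probability $c_0>0$, the first two contain exactly $D$ points each. In that case use them as $B_1,B_2$ in Theorem 2. Otherwise put $A_c=0$.

For each part $R$ of $G$, split off from the third process $\lfloor Q_c(R)/\kappa\rfloor$ processes with intensity $\kappa Q_c(\cdot|R)/3$. There are at most $1/\kappa$ of these in total, and each has exactly two points with probability $q=e^{-\kappa/3}\kappa^2/18$. Whenever one has exactly two points $X_i,X_j$, include in $Y^TA_cY$ the term

$$\frac\kappa{2q}\prod_{k=1}^2\Big(Y_i-Y_j-(a_k(X_i)-a_k(X_j))^TY(B_k)\Big).\tag{5}$$

Because $B_1$ and $B_2$ consist of different observations, (5) contributes to the diagonal only at $i$ and $j$, with the value $\kappa/(2q)$ at each. Hence $\Lambda_c=\sum_i(A_c)_{ii}\delta_{X_i}$ is a positive measure, and

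$$E[\Lambda_c|B_1,B_2]=\sum_R\kappa\lfloor Q_c(R)/\kappa\rfloor\,Q_c(\cdot|R)\le Q_c.$$

This conditional mean has mass at least $Q_c(G)-\kappa C_1\tau^{-n}$. Consequently,

$$\frac{c_0}{2(D+1)^2}\le E|\Lambda_c|\le1,$$

and $\nu=\sum_cE\Lambda_c$ has the required properties. The number of terms (5) is conditionally binomial with mean at most $q/\kappa$. It follows that

$$E|\Lambda_c|^2\le1+\kappa/q\le C\tau^{-n}.$$

By (2) and the bound on $a_k$, we have, uniformly over $f\in\mathcal H_s$,

$$|f^TA_cf|\le C\ell^{2s}\tau^{2s_*}|\Lambda_c|,\qquad\|A_cf\|+\|A_c\|_F\le C|\Lambda_c|.$$

The matrix $A=\sum_cA_c$ is block diagonal, and the measures $\Lambda_c$ are independent. Theorem 3 and (4), with $w=\tau^{-n}$, now give

$$\|\mathcal B(A,\nu)\|_2\le CK\Big(K^{-2s/n}\tau^{2s_*}+(K\tau^n)^{-1/2}+(K\tau^n)^{-\beta_*/n}\Big).$$

The first and third terms in the parentheses equal $K^{-\gamma}$, and the second is no larger. □

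**Proof of Theorem 1(ii)** By (1), each $X_i$ may be generated from $P$ with probability $\alpha$ and from a residual law otherwise. Read the draws from $P$ successively from an infinite i.i.d. sequence. Let $M'$ be an independent Poisson variable with mean $\alpha M/2$. The first $M'$ members of the sequence form a Poisson process with intensity $\mu_0=\alpha MP/2$. They all belong to the sample, except on an event of probability at most $2e^{-cM}$. On that event we use $\mathcal B(0,\hat P)\le L$.

As long as $|\mu_j|\ge2$, thin this process to intensity $\mu_j$, obtain $(A_j,\nu_j)$ from Theorem 6, and put $\mu_{j+1}=\mu_j-\nu_j$. The masses $|\mu_j|$ decrease geometrically, and $\gamma\le1/2$. For $A=\frac2{\alpha M}\sum_jA_j$, the triangle inequality gives

$$\|\mathcal B(A,P)\|_2\le\frac CM\Big(1+\sum_j|\mu_j|^{1-\gamma}\Big)\le CM^{-\gamma}.$$

No independence between the rounds is needed.

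Finally, $\mathcal B(A,\hat P)\le\mathcal B(A,P)+\|\hat P-P\|_{\mathcal H}$. By Theorem 3 with $\Lambda_i=\delta_{X_i}$, the last term has $L^2$ norm at most $CM^{-\beta_*/n}\le CM^{-\gamma}$. Theorem 4 completes the proof. □

## 5 Optimality of the Exponent

We construct two priors that generate almost the same data but different residual variances. Randomizing the density together with the regression function is an idea from [14], and [1] uses high order moment matching for the homoscedastic problem. Our construction has two levels. In small cells, we hide a change of variance on all but rare configurations of covariates. In larger blocks, we vary the frequency of those configurations and extrapolate it to zero, in the spirit of the lower bounds for support size in [17].

### 5.1 The Model

The outputs take the values $-1,0,1$ with probabilities

$$\rho(\pm1|z,v)=\frac{v+z^2\pm z}2,\qquad\rho(0|z,v)=1-v-z^2.$$

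This law has mean $z$ and variance $v$. We use it only near $(z,v)=(0,1/2)$, where the probabilities are bounded below and the fourth central moment is less than one. Direct differentiation gives

$$\rho(y|z,v-d)=\Big(1-\frac d2\partial_z^2\Big)\rho(y|z,v).\tag{6}$$

If $n\le4s$, then $\gamma=1/2$. Take uniform covariates, $m=0$, and the constant variances $1/2$ and $1/2+cM^{-1/2}$. The two samples have Kullback–Leibler divergence $O(c^2)$, which proves Theorem 1(iii) in this case.

Assume from now on that $n>4s$, and fix a sufficiently small $\varepsilon>0$. For $b\in(2s,n/2]$ put

$$\gamma_b=\frac{2(s+s_*)b}{n(2s_*+b)}.$$

If $\beta>2s$, take $b=\beta_*$. Otherwise take $b$ so close to $2s$ that $\gamma_b\le\gamma+\varepsilon$. In both cases $\gamma_bn/b<1$. Define $h$ by $M^2h^n=M^{\gamma_bn/b}$, and let

$$(\ell_0,\tau)=\begin{cases}(h,1),&s\le1,\\(M^{-1/n},\,hM^{1/n}),&s>1.\end{cases}$$

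Then $\tau\le1$, $M\ell_0^n\le1$ and $(\ell_0^s\tau)^2=M^{-\gamma_b}$. Choose

$$\Delta=M^{-\gamma_b-(2s+1)\varepsilon},\qquad H\asymp\Delta^{1/b},\qquad\ell\asymp\ell_0M^{-\varepsilon}$$

with $1/H$ and $H/(2\ell)$ integers, and set

$$\lambda=2M(2\ell)^n,\qquad N=\ell^{-n}\lambda^2\tau^n.$$

Call a quantity *small* if it is $O(M^{-c})$ for some $c>0$. Substitution shows that

$$\lambda,\qquad\Delta/(\ell^s\tau)^2,\qquad NH^n,\qquad\ell/H\qquad\text{are small.}\tag{7}$$

We can therefore fix an integer $k_0\ge2$ such that

$$H^{-n}\big(\ell^{-n}\lambda^{k_0}+(NH^n)^{k_0}\big)\qquad\text{is small.}\tag{8}$$

Constants may now depend on $\varepsilon$ and $k_0$. The notation $x\preceq y$ means that $x\le y(\log M)^C$ for large $M$.

Divide the unit cube into *blocks* of side $H$, and each block into cubes of side $2\ell$. The central cube of side $\ell$ in each of the latter is a *cell*. We identify a cell with $[0,1]^n$ by scaling. Its parameter is $\theta=(p,\xi)$, where $p$ is a Borel function with values in $[1,2]$, and $\xi$ is a polynomial of degree less than $k_0$ with coefficients in $[-1,1]$.

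The covariates in a cell form a Poisson process with intensity $\lambda p$, and there are none outside the cells. The regression function in the cell is $\eta\xi$, where $\eta=c\ell^s$. Extending it by a smooth cutoff within the surrounding cube gives $m\in\mathcal H_s$ if $c$ is small enough.

The variance function in a block is $1/2+ud$, where $u\in\{0,1\}$ and $0\le d\le\Delta$. There are two cases.

- If $\beta\le n/2$, then $d$ is $\Delta$ times a fixed smooth bump, scaled to the block and equal to one on its central cube of side $H/2$. Each block has its own $u$. Since $\beta\le b$, we have $\sigma\in\mathcal H_\beta$ if the constant in $H\asymp\Delta^{1/b}$ is large enough.
- If $\beta>n/2$, then $d=\Delta$ everywhere, and $u$ is the same in all blocks.

The total intensity lies in $[2M,4M]$, and the normalized intensity is a density bounded by $2^{n+1}$. With probability tending to one, uniformly in the parameters, there are at least $M$ points. Choosing $M$ of them at random gives an i.i.d. sample from the normalized model. It is thus enough to make the Poisson data indistinguishable.

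### 5.2 A Single Cell

On configurations of $k$ observations, use $\lambda^k/k!$ times Lebesgue and counting measure as the reference measure. The data in a cell then have the density

$$f_u(\theta;x,y)=e^{-\lambda\int p}\prod_{j=1}^kp(x_j)\,\rho\big(y_j\,\big|\,\eta\xi(x_j),\tfrac12+ud(x_j)\big).$$

For a function $F(x_1,\dots,x_k)$, let $\|F\|_\otimes$ be the infimum of $\sum_i|c_i|$ over all countable representations

$$F(x)=\sum_ic_i\prod_{j=1}^kg_{ij}(x_j)$$

with Borel functions $|g_{ij}|\le1$. This norm is submultiplicative. All measures on parameters below are countably supported.

The next theorem shows that a signed prior can imitate an operation that depends on the observed covariates.

**Theorem 7** *For each $k\le k_0$, let $\mathcal D_x$ be a differential operator of order at most $2k_0$ in the coefficients of $\xi$. Assume that its coefficients are symmetric functions of $(x_1,\dots,x_k)$ alone, with $\otimes$-norm at most $\Gamma$. Then for every $\theta$ there is a signed measure $\mathcal K(\theta,\cdot)$ of norm at most $C\Gamma$ such that*

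$$\int f_u(\theta';x,y)\,\mathcal K(\theta,d\theta')=\mathcal D_xf_u(\theta;x,y)$$

*for $u=0,1$ and all configurations with $k\le k_0$.*

**Proof** First let $F$ be a symmetric function of $k\le k_0$ points. We claim that there is a signed measure $\zeta_F$ on the admissible functions $p$, with $|\zeta_F|\le C\|F\|_\otimes$, such that

$$\int e^{-\lambda\int p}\prod_{j=1}^{k'}p(x_j)\,\zeta_F(dp)=\begin{cases}F(x),&k'=k,\\0,&k'\ne k,\ 0\le k'\le k_0.\end{cases}\tag{9}$$

By linearity, it suffices to consider the symmetrization of $\prod_jg_j(x_j)$ with $|g_j|\le1$. Put

$$p_z=z_0+\sum_{j=1}^kz_jg_j,\qquad z_0\in[5/4,7/4],\quad|z_j|\le1/(4k_0).$$

These functions are admissible. The product $\prod_{j\le k'}p_z(x_j)$ is a homogeneous polynomial of degree $k'$ in $z$. Its coefficient of $z_1\cdots z_k$ is $k!F$ if $k'=k$, and zero otherwise. On polynomials of degree at most $k_0$, this coefficient is a fixed finite linear combination of values at points of the above box. Multiplying the weights by $e^{\lambda\int p_z}/k!$ proves (9).

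Next, the product of the factors $\rho$ in $f_u$ is a polynomial of degree at most $2k_0$ in the coefficients of $\xi$. Fix admissible interpolation nodes $\xi_i$ and polynomials $e_i$ such that $g=\sum_ig(\xi_i)e_i$ for every polynomial $g$ of that degree. For $\theta=(p,\xi)$ put

$$F_{k,i}(x)=e^{-\lambda\int p}\,(\mathcal D_xe_i)(\xi)\prod_{j=1}^kp(x_j).$$

This function is symmetric and has norm at most $C\Gamma$. By (9), the measure $\mathcal K(\theta,\cdot)=\sum_{k,i}\zeta_{F_{k,i}}\otimes\delta_{\xi_i}$ has the required property. □

We now turn these signed measures into positive ones. In the following statement, $\chi$ marks the configurations on which the change of variance remains visible, and $t$ controls their frequency.

**Theorem 8** *There are a number $\kappa\in(0,1]$ with $1/\kappa\preceq1$, the same for all cells, and a function $\chi(x)\in[0,1]$, defined for $k\le k_0$ and vanishing for $k\le1$, with the following property. In each cell there are a probability measure $\pi$ and measures*

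$$0\le\pi_{u,t}\le2\pi,\qquad u\in\{0,1\},\quad t\in[1,1+\kappa],$$

*such that $g_u=\int f_u\,d\pi$ and $q_{u,t}=\int f_u\,d\pi_{u,t}$ satisfy*

$$q_{u,t}=(1-\chi)g_0+t\chi g_u\quad\text{for }k\le k_0,\qquad\int_{k\le k_0}\chi g_u\preceq\lambda^2\tau^n.\tag{10}$$

**Proof** Choose a smooth $\varphi\ge0$, supported in an annulus, such that $\sum_{a\ge0}\varphi(2^az)=1$ for $0<\|z\|\le\sqrt n$. With $J=\lfloor\log_2(1/\tau)\rfloor$, define

$$\omega_j(x)=\sum_{\sum_{l\ne j}a_l\le J}\ \prod_{l\ne j}\varphi\big(2^{a_l}(x_j-x_l)\big),\qquad\chi=1-\prod_{j=1}^k\omega_j,$$

where the $a_l$ are nonnegative integers and empty products equal one. Then $0\le\omega_j\le1$, and $\chi=0$ for $k\le1$. Moreover,

$$\int(1-\omega_j)\,dx\le C\sum_{\sum a_l>J}2^{-n\sum a_l}\preceq\tau^n.$$

Since $p\le2$ and only $k\ge2$ contributes, the second claim in (10) holds for any probability measure $\pi$.

For distinct points, consider the Lagrange polynomials

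$$T_j(z)=\prod_{l\ne j}\frac{(z-x_l)^T(x_j-x_l)}{\|x_j-x_l\|^2}.$$

Let $\partial_j$ denote differentiation with respect to $\xi$ in the direction $T_j$. It changes $\xi(x_j)$ at unit speed and leaves the other values $\xi(x_l)$ fixed. We set $\omega_j\partial_j^2=0$ where $\omega_j=0$. By (6), the operator

$$\mathcal D_x=\prod_j\Big(\omega_j-\frac{d(x_j)}{2\eta^2}\,\omega_j\partial_j^2\Big)-\prod_j\omega_j$$

satisfies

$$\mathcal D_xf_1=(1-\chi)(f_0-f_1).\tag{11}$$

Its coefficients are symmetric in $x$, and we next bound their norms.

For any fixed smooth compactly supported $\psi$, the function $\psi(2^a(x_j-x_l))$ has $\otimes$-norm bounded uniformly in $a\ge0$. Indeed, expand $\psi(2^a\cdot)$ in a Fourier series on a fixed large cube. The sum of the absolute coefficients is a Riemann sum of the absolute value of a rapidly decreasing function, and each sine or cosine of a difference is a sum of two products. Hence $\|\omega_j\|_\otimes\preceq1$ and $\|\chi\|_\otimes\preceq1$.

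Each coefficient of $\partial_j^2$ is a sum of boundedly many terms. Each term is a monomial in $x$ times a product, over $l\ne j$, of factors $z^{(i)}z^{(i')}/\|z\|^4$ with $z=x_j-x_l$. Multiplying such a factor by $\varphi(2^az)$ gives $4^a\psi(2^az)$ for a smooth compactly supported $\psi$. As $\sum_la_l\le J$, the coefficients of $\omega_j\partial_j^2$ have norm $\preceq\tau^{-2}$. By (7) and submultiplicativity, the coefficients of $\mathcal D_x$ have small norm.

Apply Theorem 7 to multiplication by $\chi$ and to $\mathcal D_x$, obtaining kernels $\mathcal K_0$ and $\mathcal K_1$. Let $\bar{\mathcal K}(\theta,\cdot)$ be the sum of the variation measures of $\kappa\mathcal K_0(\theta,\cdot)$ and $\mathcal K_1(\theta,\cdot)$. For $\kappa=(\log M)^{-C}$ with $C$ large enough, its mass is at most $1/2$ for every $\theta$.

Fix any $\theta_0$, and let $\pi$ be the normalization of the finite measure $\sum_{i\ge0}\delta_{\theta_0}\bar{\mathcal K}^i$. Then $\pi\bar{\mathcal K}\le\pi$. Consequently,

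$$\pi_{u,t}=\pi+(t-1)\pi\mathcal K_0+u\,\pi\mathcal K_1$$

lies between $0$ and $2\pi$. Using (11), for $k\le k_0$ we get

$$q_{u,t}=g_u+(t-1)\chi g_u+u(1-\chi)(g_0-g_1),$$

which is the first claim in (10). □

Under both $g_u$ and $q_{u,t}$, configurations with $k>k_0$ have mass $O(\lambda^{k_0})$. Since $g_0$ and $g_1$ have the same covariate marginal, integration of (10) gives

$$|\pi_{u,t}|=1+(t-1)\int_{k\le k_0}\chi g_0+O(\lambda^{k_0}).\tag{12}$$

### 5.3 Combining the Cells

**Proof of Theorem 1(iii)** First let $\beta>n/2$, so that $b=n/2$ and $H^n\asymp\Delta^2$. Under hypothesis $u$, draw the cell parameters independently from the normalized measures $\pi_{u,1}$. For $k\le k_0$ we have $|g_1-g_0|\le C\Delta g_0$, and (10) yields

$$(\sqrt{q_{1,1}}-\sqrt{q_{0,1}})^2\le C\Delta^2\chi g_0.$$

Sum over the cells and use (12) for the normalization. The squared Hellinger distance between the two data distributions is $\preceq N\Delta^2+\ell^{-n}\lambda^{k_0}$, which is small. The residual variances differ by $\Delta$. Every estimator therefore has mean absolute error at least $c\Delta$ in one of the models.

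Now let $\beta\le n/2$. By Lagrange extrapolation from $k_0+1$ equally spaced points of $[1,1+\kappa]$, there is a signed measure $\nu=\nu_+-\nu_-$ on that interval with

$$\int d\nu=1,\qquad\int t^j\,d\nu=0\quad(1\le j\le k_0),\qquad1\le|\nu|\preceq1.$$

In one block, let $\Pi_{u,t}$ be the product of the measures $\pi_{u,t}$ of its cells, with $u$ recorded as an additional parameter. By (7), (8), (10) and (12), its mass differs from one by a small quantity. Define

$$\Pi^+=\int\Pi_{1,t}\,d\nu_++\int\Pi_{0,t}\,d\nu_-,\qquad\Pi^-=\int\Pi_{0,t}\,d\nu_++\int\Pi_{1,t}\,d\nu_-.$$

The two priors use independent copies of the normalized $\Pi^+$, respectively $\Pi^-$, in all blocks.

We first compare the data distributions. Before normalization, the data densities in a block differ by

$$\int\Big(\prod_{\rm cells}q_{1,t}-\prod_{\rm cells}q_{0,t}\Big)d\nu(t).\tag{13}$$

Configurations with more than $k_0$ points in some cell contribute at most $C|\nu|\ell^{-n}\lambda^{k_0}$ to its $L^1$ norm. On the other configurations, (10) makes each product a polynomial in $t$. Its coefficient of $t^j$ has $L^1$ norm at most $S^j$, where

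$$S=\sum_{\rm cells}\int_{k\le k_0}\chi g_0\preceq NH^n.$$

The constant terms of the two products coincide, and $\nu$ annihilates the powers $1,\dots,k_0$. Since $t\le2$, the $L^1$ norm of (13) is at most

$$C|\nu|\Big(\ell^{-n}\lambda^{k_0}+\sum_{j>k_0}(2S)^j\Big)=o(H^n)$$

by (8). Both $\Pi^+$ and $\Pi^-$ have mass at least $1/2$, so normalization increases this distance by at most a factor of four. There are $H^{-n}$ blocks. Hence the total variation distance between the two data distributions tends to zero.

We next compare the residual variances. For a block, put

$$W=\sum_{\rm cells}\lambda\int p,\qquad U=u\sum_{\rm cells}\lambda\int d(x)p(x)\,dx.$$

Then

$$V=\frac12+\frac{\sum_{\rm blocks}U}{\sum_{\rm blocks}W}.$$

If $0\le e\le1$ is a function on a cell, then $\lambda\int ep$ is the mean of $\sum_je(x_j)$ under $f_u(\theta)$. We have $q_{u,t}=g_0$ for $k\le1$, while configurations with $k\ge2$ contribute $O(\lambda^2)$ to this mean under either density. Thus

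$$\int\Big(\lambda\int ep\Big)d\pi_{u,t}=\int\Big(\lambda\int ep\Big)d\pi+O(\lambda^2).$$

Apply this with $e=1$ and $e=d/\Delta$, and recall that $d=\Delta$ on a fixed fraction of the cells. Up to small relative errors,

$$\int W\,d\Pi_{u,t}=W_0,\qquad\int U\,d\Pi_{u,t}=uU_0,$$

where $W_0\asymp MH^n$ and $U_0\asymp\Delta MH^n$ do not depend on $(u,t)$.

For all parameter values, $W\asymp MH^n$ and $0\le U\le\Delta W$. Chebyshev's inequality over the $H^{-n}$ independent blocks now shows that, under the respective priors and for some $c>0$,

$$V=v^\pm+O_P(\Delta M^{-c}),\qquad v^\pm=\frac12+\frac{|\nu_\pm|}{|\nu|}\frac{U_0}{W_0}.$$

As $|\nu_+|-|\nu_-|=1$, we have $v^+-v^-\ge c\Delta/|\nu|$.

Comparing an estimator with $(v^++v^-)/2$ gives a test between the priors. The two error probabilities of any test sum to at least $1-o(1)$. Therefore, in at least one model,

$$E|\tilde V-V|\ge c\Delta/|\nu|\ge M^{-\gamma-(2s+2)\varepsilon}(\log M)^{-C}.$$

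Since $\varepsilon$ can be taken arbitrarily small, the claim follows in both cases. □

## 6 Conclusion

We determined the minimax exponent of residual variance estimation for Hölder regression and variance functions and an unrestricted covariate distribution. For i.i.d. data with a Lipschitz regression function in dimension $n>4$, the exponent $2/n$ of [9] can be improved exactly when the variance function has smoothness greater than two. The exponent then increases with the smoothness until $\beta=n/2$, where it reaches the homoscedastic value $4/(n+4)$.

Our bounds do not identify factors of order $M^{o(1)}$. The densities in the lower bound vanish on part of the cube, so optimality of the intermediate exponents for densities bounded away from zero is not established. The estimator uses known smoothness parameters and is defined by a convex minimization whose computational cost we have not analyzed. An adaptive and fast version would be needed for applications to input and model structure selection.
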